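\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\Prob}{\mathbf{Pr}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adv}{adv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\DNF}{\#\mathrm{DNF}}

\title{\bf Deterministic Estimation of Total Variation Distance\\ Between Large Mixtures of Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran showed how to decide, in deterministic polynomial time, whether two mixtures of $k$ product distributions over $\Sigma^n$ are at total variation (TV) distance zero.
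First, we strengthen their zero test to a relative estimate.
In deterministic time polynomial in $n$, $k$, and $|\Sigma|$, we approximate the distance within a factor of $(2k)^{O(\log n)}$ and construct a test function that attains the estimate.
Earlier approximation schemes for this problem are randomized or take time exponential in $k$.
Second, we observe that improving the factor to $1+\varepsilon$ in fully polynomial time, or obtaining our factor for hidden Markov models, would derandomize approximate DNF counting.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

For distributions $P$ and $Q$ on a finite set $\Omega$, the total variation (TV) distance is
\[
\dtv(P,Q):=\frac12\sum_{x\in\Omega}|P(x)-Q(x)|
=\frac12\max_{T:\Omega\to[-1,1]}\Bigl(\E_P T-\E_Q T\Bigr).
\]
It thus measures how well a bounded test can tell $P$ from $Q$.
When the distributions are described succinctly, the sum has exponentially many terms and may be exponentially small.
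Even its order of magnitude can then be hard to find.

Sahai and Vadhan~\cite{SV03} proved that separating small from large distance is $\mathsf{SZK}$-complete for distributions sampled by circuits.
Exact computation is $\#\mathsf{P}$-hard already for two product distributions~\cite{BGM23}.
For that case, Feng, Guo, Jerrum, and Wang~\cite{FGJW23} gave a fully polynomial-time randomized approximation scheme (FPRAS), and Feng, Liu, and Liu~\cite{FLL24} gave a deterministic one (an FPTAS).

This paper asks what can be done deterministically for mixtures of product distributions when the number of components is part of the input.

\subsection{Estimating the Distance Between Mixtures of Product Distributions}

A \emph{mixture of $k$ product distributions} over $\Sigma^n$ has the form $P=\sum_{j=1}^k w_jP_j$, where the weights $w_j$ are nonnegative and sum to one, and the coordinates are independent under each $P_j$.
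It is specified by the weights and the one-coordinate marginals of the components.
Different parameters can describe the same distribution, so the distance cannot be read off by comparing parameters.

Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran~\cite[Theorem~1]{BGM25} gave a deterministic algorithm that decides whether two such mixtures are equal in $O(nk^4|\Sigma|^4)$ steps, and finds a witness if they are not.
It gives no estimate of a nonzero distance.
Three later works compute $(1+\varepsilon)$-approximations.
Write $K=2k$ for the total number of components and $q=|\Sigma|$.
Feng, Fu, Yang, and Zhang~\cite{FFYZ26} gave a randomized algorithm with running time $(nq)^{O(K)}/\varepsilon^2$.
Fu~\cite{Fu26} gave a deterministic algorithm with running time $\widetilde O_K(nq(n/\varepsilon)^{2K})$.
Bhattacharyya, Cormode, Fu, and Meel~\cite{BCFM26} used Lewis-weight sampling to obtain an FPRAS that is also polynomial in $K$.
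Fu asks whether their sampling step can be made deterministic.

For deterministic algorithms that are polynomial in $k$, we know of no earlier guarantee better than an exponential factor.
For example, the Euclidean distance is easy to compute and determines the TV distance within a factor of $q^{n/2}$.
Our main result brings the factor down to a quasi-polynomial that does not depend on the alphabet.

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm that takes two mixtures $P,Q$ of $k$ product distributions over $\Sigma^n$ with rational parameters, runs in time polynomial in the bit length of the input, and outputs a rational number $\widehat d$ with
\[
\widehat d\;\le\;\dtv(P,Q)\;\le\;(2k)^{2\log_2(2n)}\cdot\widehat d .
\]
The algorithm also outputs a function $T:\Sigma^n\to[-1,1]$ with $\E_PT-\E_QT=2\widehat d$.
This function is given as $T(x)=u^\top U_{n,x_n}\cdots U_{1,x_1}v$, with rational vectors and matrices of dimension $2k$.
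If $P\ne Q$, the algorithm further outputs a point $x$ with $P(x)\ne Q(x)$.
\end{theorem}

Since $\widehat d=0$ exactly when $P=Q$, this contains the equivalence test of~\cite{BGM25}, with a larger polynomial running time.
It also determines the logarithm of a nonzero distance up to an additive $O(\log(2k)\log(2n))$, however small the distance is.
No separation of the components and no lower bound on the weights or marginals is assumed.
The factor is much weaker than the $1+\varepsilon$ that~\cite{BCFM26} achieve with randomness, and the theorem does not settle Fu's question.

The algorithms of~\cite{BGM25,Fu26,BCFM26} compress their state after each coordinate.
Compressing to an ellipsoid is deterministic and cheap, but it may lose a factor of $\sqrt K$ each time.
We instead optimize over all coordinates at once.
A single semidefinite program finds the best test that reads the coordinates in order and applies a contraction for each symbol.
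The main work is to show that such tests capture a $K^{-O(\log n)}$ fraction of the distance.
An entropy argument proves this for a random reading order (Proposition~\ref{prop:random}).
We then show that a riffle shuffle of the order costs at most a factor of $K$, which transfers the bound to every order (Proposition~\ref{prop:orders}).

Several ingredients come from elsewhere.
The value of the best such test is the completely bounded norm of a multilinear form~\cite{CS87}, which also arises in quantum query complexity~\cite{ABP19}.
Gribling and Laurent~\cite{GL19} express this norm as a semidefinite program.
Our program tracks Gram matrices in the manner of Barnum, Saks, and Szegedy~\cite{BSS03}, and is small because the matrices are indexed by mixture components.
Lemma~\ref{lem:access} is a variant of Nayak's bound for random access codes~\cite{Nay99}, and its proof applies Lieb's theorem as Tropp does~\cite{Tro12}.
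Spreading a bounded amount of information over randomly chosen coordinates is familiar from correlation rounding~\cite{RT12,BH13}.
To our knowledge, the resulting comparison between the completely bounded norm and the $\ell_1$ norm is new.

\subsection{Obstacles to Stronger Deterministic Guarantees}

The problem $\DNF$ asks for the number of satisfying assignments of a formula in disjunctive normal form.
It has had an FPRAS since the work of Karp and Luby~\cite{KL83}.
Its derandomization has been studied at length~\cite{LV96,GMR13}, and we are not aware of an FPTAS.
Two natural extensions of Theorem~\ref{thm:main} would provide one.
Below, a hidden Markov model may have transition and emission probabilities that depend on the position.

\begin{theorem}
\label{thm:obstacles}
Each of the following implies that $\DNF$ has an FPTAS.
\begin{enumerate}
\item[(a)] There is an FPTAS for the TV distance between mixtures of product distributions, with the number of components part of the input.
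\item[(b)] For some constant $C$, a deterministic polynomial-time algorithm approximates the TV distance between $k$-state hidden Markov models over $\Sigma^n$ within a factor of $(2k)^{C\log_2(2n)}$.
\end{enumerate}
\end{theorem}

The proof is a short combination of standard reductions from~\cite{KL83,SV03}.
Part~(b) suggests that Theorem~\ref{thm:main} needs more than a small state along one fixed order of the coordinates.
Our analysis uses the fact that a mixture has a small state along every order.

\subsection{Paper Organization}

Section~\ref{sec:preliminaries} collects the tools that we cite.
Sections~\ref{sec:main} and~\ref{sec:obstacles} contain the proofs of Theorems~\ref{thm:main} and~\ref{thm:obstacles}.
Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}
\label{sec:preliminaries}

All vector spaces are real and finite-dimensional.
We write $\one$ for the all-ones vector and $e_j$ for the standard basis vectors.
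For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.
A \emph{contraction} is a linear map of operator norm at most one between inner product spaces.
An \emph{FPTAS} is a deterministic algorithm that approximates a quantity within a factor of $1+\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.

Shannon entropy $H$ is taken with natural logarithms.
Let $X$ be a random element of a finite set $\Omega$, and let $g:\Omega\to[0,\infty)$ be positive on the support of $X$.
Jensen's inequality gives
\begin{equation}
\label{eq:gibbs}
H(X)+\E\ln g(X)\le\ln\sum_{x\in\Omega}g(x).
\end{equation}
For a random string $X_S=(X_i)_{i\in S}$, the chain rule and the fact that conditioning does not increase entropy give Han's inequality
\begin{equation}
\label{eq:han}
\sum_{i\in S}H(X_i\mid X_{S\setminus i})\le H(X_S).
\end{equation}

We use one result from matrix analysis.

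\begin{theorem}[{\cite[Theorem~6]{Lie73}}]
\label{thm:lieb}
For every symmetric matrix $A$, the function $Z\mapsto\tr\exp(A+\ln Z)$ is concave on positive definite matrices.
\end{theorem}

This function is also homogeneous of degree one, and hence superadditive.
That is, for finitely many positive definite matrices $Z_a$,
\begin{equation}
\label{eq:lieb}
\sum_a\tr\exp(A+\ln Z_a)\le\tr\exp\Bigl(A+\ln\sum_aZ_a\Bigr).
\end{equation}

We also use two standard facts about semidefinite programming.

\begin{proposition}[\cite{VB96,GLS88,dKV16}]
\label{prop:sdp-facts}
Consider maximizing an affine function over a bounded set defined by linear matrix inequalities.
\begin{enumerate}
\item[(i)] If some point satisfies all the inequalities strictly, then the Lagrange dual attains its optimum, and the two optima are equal.
\item[(ii)] Suppose that the data are rational, and that we are given a rational point $z$ and positive rationals $r,R,\gamma$ such that the feasible set contains the ball of radius $r$ around $z$ and lies in the ball of radius $R$ around $z$.
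Then a rational feasible point with value within $\gamma$ of the optimum can be computed deterministically, in time polynomial in the bit length of the data and of $z,r,R,\gamma$.
\end{enumerate}
\end{proposition}

\section{Estimating the Distance Between Mixtures of Product Distributions}
\label{sec:main}

This section proves Theorem~\ref{thm:main}.
List the components of both mixtures as $R_1,\dots,R_K$, where $K=2k$.
Let $c\in\R^K$ consist of the weights of $P$ followed by the negated weights of $Q$.
Then $\|c\|_1=2$, and
\[
F:=P-Q=\sum_{j=1}^Kc_jR_j
\qquad\text{satisfies}\qquad
\|F\|_1=2\dtv(P,Q).
\]
For $i\in[n]$ and $a\in\Sigma$, let $R_{j,i}(a)$ be the probability under $R_j$ that coordinate $i$ equals $a$.
Let $D_{i,a}$ be the diagonal matrix with entries $R_{1,i}(a),\dots,R_{K,i}(a)$, so that
\begin{equation}
\label{eq:F}
F(x)=\one^\top D_{1,x_1}\cdots D_{n,x_n}c .
\end{equation}
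Let $D_i$ be the $K\times qK$ matrix obtained by placing the blocks $D_{i,a}$, $a\in\Sigma$, side by side.
It is a contraction, since $D_iD_i^\top=\sum_aD_{i,a}^2\preceq I$.

\begin{definition}
An \emph{order} is a permutation $\sigma=(\sigma_1,\dots,\sigma_n)$ of $[n]$.
A \emph{$\sigma$-test} is a function
\[
T(x)=\bigl\langle u,\;U_{n,x_{\sigma_n}}\cdots U_{1,x_{\sigma_1}}v\bigr\rangle ,
\]
where $\cH_0,\dots,\cH_n$ are inner product spaces, each $U_{t,a}:\cH_{t-1}\to\cH_t$ is a contraction, and $v\in\cH_0$ and $u\in\cH_n$ have norm at most one.
Its \emph{advantage} is $\adv(T):=\sum_xF(x)T(x)$.
We write $h_\sigma$ for the supremum of the advantage over all $\sigma$-tests.
\end{definition}

Every $\sigma$-test takes values in $[-1,1]$, so $0\le h_\sigma\le\|F\|_1$.
We first show how to compute $h_\sigma$, and then bound it from below.

\subsection{Reducing the Best Test to a Semidefinite Program}

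Fix an order $\sigma$ and a number $\eta\in(0,1]$.
The variables of our program are symmetric $qK\times qK$ matrices $M_1,\dots,M_n$, with $K\times K$ blocks $M_t[a,b]$ for $a,b\in\Sigma$.
Put
\[
G_0:=\one\one^\top+\eta I,
\qquad
G_t:=D_{\sigma_t}M_tD_{\sigma_t}^\top+\eta I\quad(1\le t\le n).
\]
The program is
\begin{equation}
\label{eq:sdp}
\text{maximize }c^\top G_nc
\quad\text{subject to}\quad
M_t\succeq0,\quad M_t[a,a]\preceq G_{t-1}
\qquad(t\in[n],\ a\in\Sigma).
\end{equation}

The terms $\eta I$ give the feasible set an interior.
Every tuple with $0\preceq M_t\preceq\eta I$ for all $t$ is feasible.
Hence the point with all $M_t=(\eta/2)I$ is the center of a feasible ball of Frobenius radius $\eta/2$, and it satisfies every constraint strictly.

The feasible set is also bounded.
The constraints give $|M_t[a,b]_{jj}|\le(G_{t-1})_{jj}$, and $R_{j,\sigma_t}$ is a probability vector, so $(G_t)_{jj}\le(G_{t-1})_{jj}+\eta$.
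Thus all entries of every feasible $M_t$ have absolute value at most $n+1$.

\begin{proposition}
\label{prop:sdp}
The optimum of~\eqref{eq:sdp} is at least $h_\sigma^2$.
Conversely, every feasible point of value $s^2$, where $s>0$, yields a $\sigma$-test of advantage at least $s-2(n+1)\sqrt\eta$, given by~\eqref{eq:rounding} below.
\end{proposition}

\begin{proof}
Given a $\sigma$-test, define vectors $v_j^t\in\cH_t$ by
\begin{equation}
\label{eq:means}
v_j^0:=v,\qquad v_j^t:=\sum_aR_{j,\sigma_t}(a)\,U_{t,a}v_j^{t-1}.
\end{equation}
The coordinates are independent under each $R_j$, so $\adv(T)=\langle u,\sum_jc_jv_j^n\rangle$.

For the first assertion, let $M_t$ be the Gram matrix of the vectors $U_{t,a}v_j^{t-1}$, indexed by $(a,j)$.
For $t\ge1$, the Gram matrix of $v_1^t,\dots,v_K^t$ is then $G_t-\eta I$.
For $t=0$ it is $\|v\|^2\one\one^\top\preceq G_0$.
Since $U_{t,a}$ is a contraction, we get $M_t[a,a]\preceq G_{t-1}$.
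So this point is feasible, and its value is at least $\|\sum_jc_jv_j^n\|^2\ge\adv(T)^2$.

For the converse, take a feasible point.
Let $\cH_t$ be $\R^K$ with the inner product $\langle y,z\rangle_t:=y^\top G_tz$, and set
\begin{equation}
\label{eq:rounding}
v:=G_0^{-1}\one,\qquad
U_{t,a}:=G_t^{-1}\sum_bD_{\sigma_t,b}M_t[b,a],\qquad
u:=c/s .
\end{equation}
Then $\|v\|_0^2=K/(K+\eta)\le1$ and $\|u\|_n=1$.
Let $z^{(a)}\in\R^{qK}$ have $z$ in block $a$ and zeros elsewhere.
The Cauchy--Schwarz inequality for the form $M_t$ gives
\[
\langle y,U_{t,a}z\rangle_t
=(D_{\sigma_t}^\top y)^\top M_t\,z^{(a)}
\le\sqrt{y^\top(G_t-\eta I)y}\,\sqrt{z^\top M_t[a,a]z}
\le\|y\|_t\,\|z\|_{t-1}.
\]
So each $U_{t,a}$ is a contraction, and~\eqref{eq:rounding} defines a $\sigma$-test.

We now compare its vectors~\eqref{eq:means} with $e_j$.
By the definitions of $G_0$ and $G_t$,
\[
v=e_j-\eta G_0^{-1}e_j,
\qquad
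\sum_aR_{j,\sigma_t}(a)U_{t,a}e_j=\sum_aU_{t,a}D_{\sigma_t,a}e_j=e_j-\eta G_t^{-1}e_j .
\]
As $G_t\succeq\eta I$, we have $\|\eta G_t^{-1}e_j\|_t\le\sqrt\eta$.
An average of contractions is a contraction, so induction gives $\|v_j^t-e_j\|_t\le(t+1)\sqrt\eta$.
The advantage is therefore at least
\[
\langle u,c\rangle_n-\|c\|_1(n+1)\sqrt\eta=s-2(n+1)\sqrt\eta. \qedhere
\]
\end{proof}

Duality turns an upper bound on $h_\sigma$ into a sequence of quadratic forms.

\begin{lemma}
\label{lem:dual}
For every order $\sigma$ and every $\varepsilon>0$, there are positive definite $K\times K$ matrices $Y_0,\dots,Y_n$ and $Z_{t,a}$, for $t\in[n]$ and $a\in\Sigma$, such that
\begin{equation}
\label{eq:dual}
\one^\top Y_0\one\le h_\sigma^2+\varepsilon,
\qquad
Y_{t-1}=\sum_aZ_{t,a},
\qquad
D_{\sigma_t}^\top Y_tD_{\sigma_t}\preceq\bigoplus_aZ_{t,a},
\qquad
Y_n\succeq cc^\top .
\end{equation}
\end{lemma}

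\begin{proof}
By Proposition~\ref{prop:sdp}, the optimum of~\eqref{eq:sdp} is at most $(h_\sigma+2(n+1)\sqrt\eta)^2$.
Choose $\eta$ so that this is at most $h_\sigma^2+\varepsilon/2$.
Introduce a multiplier $Z_{t,a}\succeq0$ for the constraint $M_t[a,a]\preceq G_{t-1}$, and write $Y_{t-1}:=\sum_aZ_{t,a}$ and $Y_n:=cc^\top$.
The Lagrangian is
\[
\one^\top Y_0\one+\eta\sum_{t=0}^n\tr Y_t
+\sum_{t=1}^n\tr\Bigl(\Bigl(D_{\sigma_t}^\top Y_tD_{\sigma_t}-\bigoplus_aZ_{t,a}\Bigr)M_t\Bigr).
\]
Its supremum over $M_t\succeq0$ is finite exactly when the third condition of~\eqref{eq:dual} holds, and it is then at least $\one^\top Y_0\one$.
Proposition~\ref{prop:sdp-facts}(i) thus gives positive semidefinite matrices that satisfy~\eqref{eq:dual} with $\varepsilon/2$ in place of $\varepsilon$.

To make them positive definite, add $\delta q^{n-t}I$ to $Y_t$ and to each $Z_{t,a}$, for all $t$.
The last three conditions are preserved, the third because $D_{\sigma_t}$ is a contraction.
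The first holds for small enough $\delta>0$.
\end{proof}

\subsection{Reading the Coordinates in a Random Order}

The next lemma expresses that a vector in $\R^K$ carries at most $\ln K$ nats about the coordinates of a string, summed over all coordinates.

\begin{lemma}
\label{lem:access}
Let $X$ be a random element of $\Sigma^m$, and let $\lambda\in\R^K$ be a nonzero vector determined by $X$.
Let $Z_{i,a}$, for $i\in[m]$ and $a\in\Sigma$, be positive definite $K\times K$ matrices, and put $Y:=\frac1m\sum_{i,a}Z_{i,a}$.
Then
\[
\sum_{i=1}^m\E\ln\frac{\lambda^\top Z_{i,X_i}^{-1}\lambda}{\lambda^\top Y^{-1}\lambda}\;\ge\;H(X)-\ln K .
\]
\end{lemma}

\begin{proof}
The ratios do not change if we replace $\lambda$ by $Y^{-1/2}\lambda$ and each $Z_{i,a}$ by $Y^{-1/2}Z_{i,a}Y^{-1/2}$, or if we rescale $\lambda$.
So we may assume that $Y=I$ and $\|\lambda\|_2=1$.
For positive definite $Z$, Jensen's inequality in an eigenbasis of $Z$ gives $\ln(\lambda^\top Z^{-1}\lambda)\ge-\lambda^\top(\ln Z)\lambda$.
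Put $L(x):=\sum_i\ln Z_{i,x_i}$.
The left side of the lemma is then at least
\[
-\E\bigl[\lambda^\top L(X)\lambda\bigr]
\;\ge\;-\E\ln\tr e^{L(X)}
\;\ge\;H(X)-\ln\sum_{x\in\Sigma^m}\tr e^{L(x)} .
\]
Here the first step bounds the quadratic form by the largest eigenvalue, and the second is~\eqref{eq:gibbs}.
Now sum over $x_1,\dots,x_m$ one at a time, using~\eqref{eq:lieb} each time.
With $B_i:=\sum_aZ_{i,a}$, this gives
\[
\sum_{x\in\Sigma^m}\tr e^{L(x)}\le\tr\exp\Bigl(\sum_{i=1}^m\ln B_i\Bigr).
\]
Finally, $\sum_i\ln B_i\preceq\sum_i(B_i-I)=0$, so the last trace is at most $K$.
\end{proof}

\begin{proposition}
\label{prop:random}
For a uniformly random order $\sigma$, we have $\E_\sigma h_\sigma^2\ge K^{-(1+\ln n)}\|F\|_1^2$.
\end{proposition}

\begin{proof}
Assume that $F\ne0$, and fix $\varepsilon>0$.
For every order $\sigma$, fix matrices as in Lemma~\ref{lem:dual}.
They depend on the whole order, so we first average out the part that has not yet been read.
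Let $\overline Y_t$ and $\overline Z_{t,a}$ be the conditional expectations of $Y_t$ and $Z_{t,a}$ given $\sigma_1,\dots,\sigma_t$.
They are positive definite.
The conditions~\eqref{eq:dual} are linear in the matrices, so
\begin{equation}
\label{eq:averaged}
\one^\top\overline Y_0\one\le\E_\sigma h_\sigma^2+\varepsilon,
\qquad
\overline Y_{t-1}=\E\Bigl[\sum_a\overline Z_{t,a}\Bigm|\sigma_1,\dots,\sigma_{t-1}\Bigr],
\qquad
\overline Y_n\succeq cc^\top .
\end{equation}
Likewise $D_{\sigma_t}^\top\overline Y_tD_{\sigma_t}\preceq\bigoplus_a\overline Z_{t,a}$.
This says that $\overline Y_t^{1/2}D_{\sigma_t}(\bigoplus_a\overline Z_{t,a})^{-1/2}$ is a contraction.
Its transpose is then a contraction too, which means that
\begin{equation}
\label{eq:inverse}
\overline Y_t^{-1}\succeq\sum_aD_{\sigma_t,a}\,\overline Z_{t,a}^{-1}\,D_{\sigma_t,a}.
\end{equation}

Let $X\in\Sigma^n$ have distribution $|F|/\|F\|_1$, independently of $\sigma$.
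For $S\subseteq[n]$, put
\[
\lambda_S:=\Bigl(\prod_{i\in S}D_{i,X_i}\Bigr)c .
\]
This vector is determined by $X_S$.
The diagonal matrices commute, so $\lambda_S=D_{i,X_i}\lambda_{S\setminus i}$ for \emph{every} $i\in S$.
By~\eqref{eq:F} we have $\one^\top\lambda_{[n]}=F(X)\ne0$, so no $\lambda_S$ vanishes.
For positive definite $Y$, define the potential
\[
\Phi(S,Y):=\E_X\ln\bigl(\lambda_S^\top Y^{-1}\lambda_S\bigr)+2H(X_S).
\]
We follow $\Phi_t:=\E_\sigma\Phi(\{\sigma_{t+1},\dots,\sigma_n\},\overline Y_t)$ from $t=0$ to $t=n$.

\paragraph{Endpoints.}
From $\overline Y_n\succeq cc^\top$ we get $c^\top\overline Y_n^{-1}c\le1$, and so $\Phi_n\le0$.
At the other end, Cauchy--Schwarz gives
\[
F(X)^2=(\one^\top\lambda_{[n]})^2\le(\one^\top\overline Y_0\one)\bigl(\lambda_{[n]}^\top\overline Y_0^{-1}\lambda_{[n]}\bigr).
\]
Since $\E\ln|F(X)|+H(X)=\ln\|F\|_1$, it follows from~\eqref{eq:averaged} that
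\begin{equation}
\label{eq:start}
\Phi_0\ge2\ln\|F\|_1-\ln\Bigl(\E_\sigma h_\sigma^2+\varepsilon\Bigr).
\end{equation}

\paragraph{One Step.}
Fix $\sigma_1,\dots,\sigma_{t-1}$, and let $S$ be the set of the other $m=n-t+1$ coordinates.
Write $Y$ for $\overline Y_{t-1}$.
For $i\in S$, write $Y^{(i)}$ and $Z^{(i)}_a$ for the values of $\overline Y_t$ and $\overline Z_{t,a}$ when $\sigma_t=i$.
Since $\sigma_t$ is uniform on $S$, equation~\eqref{eq:averaged} gives $Y=\frac1m\sum_{i\in S}\sum_aZ^{(i)}_a$.

For each $i\in S$, inequality~\eqref{eq:inverse} yields
\[
\lambda_{S\setminus i}^\top(Y^{(i)})^{-1}\lambda_{S\setminus i}
\ge\sum_a(D_{i,a}\lambda_{S\setminus i})^\top(Z^{(i)}_a)^{-1}(D_{i,a}\lambda_{S\setminus i}).
\]
The term with $a=X_i$ equals $\lambda_S^\top(Z^{(i)}_{X_i})^{-1}\lambda_S$, which is positive.
Apply~\eqref{eq:gibbs} to the conditional distribution of $X_i$ given $X_{S\setminus i}$, and then average over $X_{S\setminus i}$.
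We obtain
\[
\E\ln\bigl(\lambda_{S\setminus i}^\top(Y^{(i)})^{-1}\lambda_{S\setminus i}\bigr)
\ge\E\ln\bigl(\lambda_S^\top(Z^{(i)}_{X_i})^{-1}\lambda_S\bigr)+H(X_i\mid X_{S\setminus i}).
\]
As $H(X_{S\setminus i})=H(X_S)-H(X_i\mid X_{S\setminus i})$, this implies
\[
\Phi(S\setminus i,Y^{(i)})-\Phi(S,Y)
\ge\E\ln\frac{\lambda_S^\top(Z^{(i)}_{X_i})^{-1}\lambda_S}{\lambda_S^\top Y^{-1}\lambda_S}-H(X_i\mid X_{S\setminus i}).
\]
Sum over $i\in S$.
By Lemma~\ref{lem:access}, the expectations on the right add up to at least $H(X_S)-\ln K$.
By~\eqref{eq:han}, the conditional entropies add up to at most $H(X_S)$.
Dividing by $m$ and averaging over $\sigma_1,\dots,\sigma_{t-1}$, we conclude that
\[
\Phi_t\ge\Phi_{t-1}-\frac{\ln K}{n-t+1}.
\]

\paragraph{Summing the Steps.}
We now have $0\ge\Phi_n\ge\Phi_0-(1+\ln n)\ln K$.
Combine this with~\eqref{eq:start} and let $\varepsilon\to0$.
\end{proof}

\subsection{Reducing Any Order to Any Other}

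A \emph{riffle shuffle} cuts an order into a prefix and a suffix, and interleaves the two while preserving the order within each.
Its relation to radix sort, which we use below, is classical; see~\cite{BD92}.

\begin{proposition}
\label{prop:orders}
For all orders $\sigma$ and $\tau$, we have $h_\tau\ge K^{-\lceil\log_2n\rceil}h_\sigma$.
\end{proposition}

\begin{proof}
Suppose first that $\tau$ is a riffle shuffle of $\sigma$, with prefix $A=\{\sigma_1,\dots,\sigma_t\}$ and suffix $B=[n]\setminus A$.
We show that $h_\tau\ge h_\sigma/K$.
Write a given $\sigma$-test as $T(x)=\langle\beta(x_B),\alpha(x_A)\rangle$, where
\[
\alpha(x_A):=U_{t,x_{\sigma_t}}\cdots U_{1,x_{\sigma_1}}v,
\qquad
\beta(x_B):=U_{t+1,x_{\sigma_{t+1}}}^*\cdots U_{n,x_{\sigma_n}}^*u .
\]
Let $\alpha_j,\beta_j\in\cH_t$ be the expectations of these vectors under $R_j$.
Define an operator $N$ on $\cH_t$ by $Nz:=\sum_jc_j\langle\beta_j,z\rangle\alpha_j$.
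Since $x_A$ and $x_B$ are independent under each $R_j$, we have $\adv(T)=\tr N$.
The rank of $N$ is at most $K$, so its operator norm is at least $\adv(T)/K$.
Choose $y,z$ of norm at most one with $\langle y,Nz\rangle\ge\adv(T)/K$, and set
\[
T'(x):=\langle y,\alpha(x_A)\rangle\,\langle\beta(x_B),z\rangle .
\]
By the same independence, $\adv(T')=\langle y,Nz\rangle$.

The function $T'$ is a $\tau$-test on tensor products of the original spaces.
Start from $v\otimes z$.
On reading a coordinate of $A$, apply its contraction to the first factor.
On reading a coordinate of $B$, apply its contraction to the second factor.
Finish by taking the inner product with $y\otimes u$.
This proves that $h_\tau\ge h_\sigma/K$.

It remains to reach an arbitrary $\tau$ from $\sigma$ in $\lceil\log_2n\rceil$ riffle shuffles.
Label the coordinates $0,\dots,n-1$ by their positions in $\sigma$.
Starting from $\tau$, sort stably by each binary digit of the label, least significant first.
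After $\lceil\log_2n\rceil$ passes we arrive at $\sigma$.
Each pass moves a subsequence in front of its complement, so it is undone by a riffle shuffle.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $h$ denote $h_\tau$ for the order $\tau=(1,\dots,n)$.
By Proposition~\ref{prop:random}, some order $\sigma$ has $h_\sigma\ge K^{-(1+\ln n)/2}\|F\|_1$.
Both $1+\ln n$ and $\lceil\log_2n\rceil$ are at most $\log_2(2n)$, so Proposition~\ref{prop:orders} gives
\begin{equation}
\label{eq:comparison}
K^{-\frac32\log_2(2n)}\,\|F\|_1\le h\le\|F\|_1 .
\end{equation}

\paragraph{The Algorithm.}
Let $\Delta$ be the product of the denominators of all entries of the input, and set
\[
\gamma:=\frac1{20\,\Delta K^{2n}},
\qquad
\eta:=\Bigl(\frac{\gamma}{2(n+1)}\Bigr)^2 .
\]
\begin{enumerate}
\item Compute a rational feasible point of~\eqref{eq:sdp}, for the order $(1,\dots,n)$, whose value $s^2$ is within $\gamma^2$ of the optimum.
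Here $s>0$, since $G_n\succeq\eta I$ and $c\ne0$.
\item Form $v$ and the matrices $U_{t,a}$ by~\eqref{eq:rounding}, and choose a rational $\theta\in[0.9/s,\,1/s]$.
Define
\[
T(x):=\theta\,c^\top G_n\,U_{n,x_n}\cdots U_{1,x_1}v .
\]
\item Compute $\adv(T)$ exactly by the recursion~\eqref{eq:means}.
Output $T$ and $\widehat d:=\adv(T)/2$.
\end{enumerate}

\paragraph{Correctness.}
The function $T$ is the test of Proposition~\ref{prop:sdp} multiplied by $\theta s\in[0.9,1]$.
So it takes values in $[-1,1]$, and $\widehat d\le\dtv(P,Q)$.
If $P=Q$, then $\widehat d=0$.

Suppose that $P\ne Q$.
Every $F(x)$ is an integer multiple of $1/\Delta$, so $\|F\|_1\ge1/\Delta$.
Since $\frac32\log_2(2n)\le2n$, inequality~\eqref{eq:comparison} gives $\gamma\le h/20$.
By Proposition~\ref{prop:sdp}, we have $s^2\ge h^2-\gamma^2$, hence $s\ge h-\gamma$, and
\[
\adv(T)\ge0.9\,(s-\gamma)\ge0.9\,(h-2\gamma)\ge0.81\,h\ge h/\sqrt2 .
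\]
As $\sqrt2\le K^{\frac12\log_2(2n)}$, inequality~\eqref{eq:comparison} yields $\dtv(P,Q)\le K^{2\log_2(2n)}\,\widehat d$.

To find a point where the distributions differ, start from $\sum_xF(x)T(x)>0$.
Fix the coordinates one at a time so that the sum over the remaining coordinates stays positive.
Each restricted sum is computed by~\eqref{eq:means}, keeping only the chosen symbol at the fixed coordinates.
The final point has $F(x)\ne0$.

\paragraph{Running Time.}
Program~\eqref{eq:sdp} has $O(nq^2K^2)$ scalar variables, and $\gamma$ and $\eta$ have polynomial bit length.
We exhibited an inner ball and an outer bound for its feasible set, so Proposition~\ref{prop:sdp-facts}(ii) carries out the first step in polynomial time.
The remaining steps approximate one square root, invert the matrices $G_t$, and form sums and products of polynomially many rational matrices of polynomial bit length.
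They also take polynomial time.
This proves Theorem~\ref{thm:main}. \qed

\section{Obstacles to Stronger Deterministic Guarantees}
\label{sec:obstacles}

This section proves Theorem~\ref{thm:obstacles}.
We show that (a) gives an FPTAS for $\DNF$, and that (b) implies~(a).

\subsection{Reducing DNF Counting to Mixtures}

Let $\varphi=C_1\vee\dots\vee C_m$ be a DNF formula on $n$ variables, with unsatisfiable terms removed and $m\ge1$.
Probabilities below refer to the uniform distribution $V$ on $\{0,1\}^n$.
Put $p_j:=\Prob[C_j]$, and let $V_j$ be $V$ conditioned on $C_j$, which is a product distribution.
Append one coordinate with values in $\{0,1,2\}$, write $\delta_a$ for the point mass at $a$, and define
\[
P:=\sum_{j=1}^m\frac{p_j}m\,V_j\otimes\delta_0+\Bigl(1-\sum_{j=1}^m\frac{p_j}m\Bigr)V\otimes\delta_1,
\qquad
Q:=\frac1m\,V\otimes\delta_0+\Bigl(1-\frac1m\Bigr)V\otimes\delta_2 .
\]
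We have $Q(x,0)=2^{-n}/m$, and $P(x,0)/Q(x,0)$ is the number of terms that $x$ satisfies.
The supports are otherwise disjoint.
Hence
\[
1-\dtv(P,Q)=\sum_y\min\{P(y),Q(y)\}=\frac{\Prob[\varphi]}m .
\]
Under~(a), we can therefore compute the acceptance probability of any DNF formula to additive error $\varepsilon$, in deterministic time polynomial in its size and $1/\varepsilon$.

To obtain relative error, use the decomposition of~\cite{KL83}:
\[
\Prob[\varphi]=\sum_{j=1}^mp_j\bigl(1-\Prob[C_1\vee\dots\vee C_{j-1}\mid C_j]\bigr).
\]
Each conditional probability is the acceptance probability of a restricted DNF formula.
Estimate each to additive error $\varepsilon/m$.
The total error is at most $\varepsilon\max_jp_j\le\varepsilon\Prob[\varphi]$, which gives an FPTAS for $\DNF$.

\subsection{Reducing Mixtures to Hidden Markov Models}

We use the XOR construction of~\cite{SV03}.
Let $P,Q$ be mixtures of $k$ product distributions over $\Sigma^n$, and let $r\ge1$.
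For $b\in\{0,1\}$, define a distribution $W_b$ on $\Sigma^{nr}$ as follows.
Choose $r$ bits uniformly subject to having parity $b$.
Then draw $r$ blocks independently, using $P$ where the bit is $0$ and $Q$ where it is $1$.
Expanding the tensor power shows that
\[
W_0-W_1=2^{1-r}(P-Q)^{\otimes r},
\qquad\text{so}\qquad
\dtv(W_0,W_1)=\dtv(P,Q)^r .
\]
Each $W_b$ is a hidden Markov model with $4k$ states, which record the current component and the parity of the bits so far.

Under~(b), we can approximate $\dtv(P,Q)^r$ within a factor of $\rho:=(8k)^{C\log_2(2nr)}$.
Some $r$ polynomial in $n$, $k$, and $1/\varepsilon$ satisfies $\rho^{1/r}\le1+\varepsilon/2$.
Taking an $r$-th root to sufficient precision gives a $(1+\varepsilon)$-approximation of $\dtv(P,Q)$.
Thus (b) implies~(a), and Theorem~\ref{thm:obstacles} follows. \qed

\section{Discussion}
\label{sec:discussion}

For mixtures of arbitrarily many product distributions, deterministic polynomial time suffices to estimate the TV distance within a quasi-polynomial factor and to exhibit a test that certifies the estimate.
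The exponent $\log n$ arises twice, from the harmonic sum in Proposition~\ref{prop:random} and from the number of shuffles in Proposition~\ref{prop:orders}.
We have no example showing that either loss is necessary.
Does program~\eqref{eq:sdp} already achieve a factor polynomial in $k$ and independent of $n$?

Theorem~\ref{thm:obstacles} shows that a full derandomization of~\cite{BCFM26} would also derandomize approximate DNF counting.
For mixtures, however, that reduction needs inverse-polynomial accuracy, and it says nothing about constant factors.
Can the distance be approximated within a factor of two in deterministic polynomial, or even quasi-polynomial, time?

\end{document}
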